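\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ph}{\Pi^{\mathrm{hom}}}
\newcommand{\Pin}{\Pi^{\mathrm{inh}}}

\begin{document}
\begin{frontmatter}

\title{Optimal window factors in Bernstein type inequalities for self-normalized martingales driven by finite Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bernstein type inequalities of Fan and Wang for self-normalized martingales confine the normalizer to a window $[b,bM]$ and pay a factor $\ln M$. We determine how far this can be improved when the differences lie in $[-1,1]$ and are driven by a Markov chain with $d$ states. No ergodicity or mixing is assumed. The upper end of the window can be deleted. At a deviation level $x\geq1$ with $x^3\leq b\leq\sqrt d$, and for $d$ above a fixed power of $2x$, the factor replacing $\ln M$ is of exact order $\ln d$ for homogeneous chains and $d$ for inhomogeneous ones. For homogeneous chains, the self-normalized central limit theorem holds when the normalizer is much larger than $d$, and can fail at every smaller order. For inhomogeneous chains the threshold lies between $2^d$ and $256^d$. If the differences are only bounded from below, four states and time-dependent transitions already rule out any such inequality for the sum of squares.
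\end{abstract}

\begin{keyword}
martingales; self-normalized processes; lower bounds; Markov chains; finite memory
\MSC Primary 60G42; 60E15; 60J10; 60F05
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $(\xi_i,\mathcal F_i)_{1\leq i\leq n}$ be martingale differences with $|\xi_i|\leq1$, and write
\[
S_k=\sum_{i=1}^k\xi_i,\qquad [S]_k=\sum_{i=1}^k\xi_i^2,\qquad \langle S\rangle_k=\sum_{i=1}^k\EE[\xi_i^2|\mathcal F_{i-1}].
\]
Freedman's inequality \cite{Fr75} says that for all $x,b>0$,
\[
\PP\big(S_n\geq xb,\ \langle S\rangle_n\leq b^2\big)\leq\exp\bigg\{-\frac{x^2}{2(1+x/(3b))}\bigg\}.
\]
In statistics one wants to replace $b$ by a random normalizer. De la Pe\~na \cite{VH99} and Bercu and Touati \cite{BT08} bounded ratios such as $S_n/[S]_n$, while Liptser and Spokoiny \cite{LS00} treated $S_n/\sqrt{\langle S\rangle_n}$ on the event that the denominator lies in a given window. Throughout, $(V_n,\kappa)$ stands for either $([S]_n,1)$ or $(\langle S\rangle_n,1/3)$. Fan and Wang \cite[Theorems 2.3 and 2.4]{FW18} proved that for all $x,b>0$ and $M\geq1$,
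\begin{equation}\label{FW}
\PP\bigg(\frac{S_n}{\sqrt{V_n}}\geq x,\ b\leq\sqrt{V_n}\leq bM\bigg)\leq\sqrt e\,\big(1+2(1+x)\ln M\big)\exp\bigg\{-\frac{x^2}{2(1+\kappa x/b)}\bigg\}.
\end{equation}
They need only $\xi_i\geq-1$ in the first case and $\xi_i\leq1$ in the second. Zhang \cite{Z20} gave extensions with the same factor.

For general martingales one cannot take $M=\infty$. By the law of the iterated logarithm, a random walk can be stopped when its normalized value first exceeds $x$. Accordingly, the bounds without a window pay an iterated logarithm of $V_n$, as in de la Pe\~na, Klass and Lai \cite{DKL04}, or a factor depending on the horizon, as in Chen et al.\ \cite{CQRZ26}. The empirical bound of Banerjee and Alquier \cite{BA26} for regenerative processes also contains a union over a logarithmic number of scales. Likewise, the standard central limit theorems for $S_n/\sqrt{V_n}$ ask that a deterministic multiple of $V_n$ stabilize; see Hall and Heyde \cite{HH80} and Fan and Shao \cite{FS18}.

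The stopping rule above has to remember both the position of the walk and the number of its steps. In applications, such as the autoregression studied in \cite{FW18}, the martingale is generated by a Markov chain, whose state is all that is remembered. So it is natural to ask how much of the factor $\ln M$ a chain with $d$ states can produce.

We answer this question for $|\xi_i|\leq1$. Up to factors depending on $x$, a homogeneous chain behaves as if the window ended at $d$, and an inhomogeneous chain as if it ended at an exponential function of $d$. We construct martingales that fill these windows, and we prove that nothing larger is possible, however long the horizon. For instance, for $x\geq1$, $d\geq(36x)^{44}$ and $x^3\leq b\leq\sqrt d$, the largest value of $\PP(S_n\geq x\sqrt{V_n},\ \sqrt{V_n}\geq b)$ is of order
\[
\min\{1,\ xe^{-x^2/2}\ln d\}\qquad\text{or}\qquad\min\{1,\ xe^{-x^2/2}d\},
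\]
according as the chain is homogeneous or not.

The contrast has a precedent in hypothesis testing with finite memory, where time-dependent rules (Cover \cite{C69}) are far stronger than time-invariant ones (Hellman and Cover \cite{HC70}). Our upper bound rests on the insensitivity of a finite chain to a small bias in its increments. In complexity theory this is the coin problem; see Steinberger \cite{St13} and Braverman, Garg and Zamir \cite{BGZ21}. The impossibility results there depend on the number of steps. We need an estimate that does not, because our chains may pause for arbitrarily long. To our knowledge, the dependence of (\ref{FW}) on the number of states has not been determined before.

Section 2 states the results, Section 3 gives applications, and Section 4 contains the proofs.

\section{Main results}

We say that the martingale $S$ is \emph{driven by a Markov chain with $d$ states} if there is an adapted sequence $(Z_i)_{0\leq i\leq n}$, with values in a set $E$ of $d$ elements, such that
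\[
\mathcal L\big((\xi_i,Z_i)\,\big|\,\mathcal F_{i-1}\big)=Q_i(Z_{i-1},\cdot),\qquad 1\leq i\leq n.
\]
Here each $Q_i(z,\cdot)$ is a law on $\mathbb R\times E$ whose first marginal is centered. The chain is \emph{homogeneous} if $Q_i$ does not depend on $i$; the general case is called \emph{inhomogeneous}. The horizon $n$ is deterministic. Except in Theorem \ref{T5}, the first marginals are carried by $[-1,1]$, so that $|\xi_i|\leq1$.

Denote by $\Ph_d(x,b)$ and $\Pin_d(x,b)$ the suprema of
\[
\PP\big(S_n\geq x\sqrt{V_n},\ \sqrt{V_n}\geq b\big)
\]
over all $n$ and all such martingales, in the homogeneous and inhomogeneous cases respectively. We write $\Pi_d$ in statements covering both. Theorems \ref{T1}--\ref{T4} hold for both choices of $V_n$. The letters $c,C$ denote positive absolute constants.

Our first result is the lower bound.

\begin{theorem}\label{T1}
Let $x,b\geq1$ and $0<\varepsilon<1$. Set $u=18x/\varepsilon$ and
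\[
H=\ln\frac db-11\ln u\quad\text{(homogeneous case)},\qquad H=\ln\frac{2^d}b-u^5\quad\text{(inhomogeneous case)}.
\]
If $H>0$, then
\begin{equation}\label{low}
\Pi_d(x,b)\geq(1-\varepsilon)\,\frac{H}{H+Ce^{x^2/2}/x}.
\end{equation}
\end{theorem}

The examples are simple random walks with predictable pauses, so $[S]_n=\langle S\rangle_n$ for them. In the inhomogeneous case each additional state doubles the range over which the walk can be followed.

The next theorem shows that these examples are essentially the worst. Put
\[
D=d\quad\text{(homogeneous case)},\qquad D=256^d\quad\text{(inhomogeneous case)},
\]
and, with $\ln_+t=\max\{\ln t,0\}$,
\[
B_\kappa(x,b,D)=\sqrt e\,(1+x)\Big(50+2\ln_+\frac{x^3D}b\Big)\exp\bigg\{-\frac{x^2}{2(1+\kappa x/b)}\bigg\}.
\]

\begin{theorem}\label{T2}
For all $d\geq1$ and $x,b>0$,
\begin{equation}\label{up}
\Pi_d(x,b)\leq B_\kappa(x,b,D).
\end{equation}
\end{theorem}

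The exponent in (\ref{up}) is that of (\ref{FW}), but there is no upper restriction on $V_n$ and no dependence on $n$. Replacing $\xi_i$ by $-\xi_i$ gives the left tail. Together, the two theorems identify the order of the worst case. We write $\asymp$ for equality up to absolute factors.

\begin{theorem}\label{T3}
Let $x\geq1$ and $d\geq(36x)^{44}$. Then
\begin{align*}
\Ph_d(x,b)&\asymp\min\{1,\ xe^{-x^2/2}\ln d\}&&\text{for }x^3\leq b\leq d^{1/2},\\
\Pin_d(x,b)&\asymp\min\{1,\ xe^{-x^2/2}d\}&&\text{for }x^3\leq b\leq2^{d/2}.
\end{align*}
Moreover, fix $\alpha\in(0,1)$, let $(\ln d)^2\leq b\leq d^{1/2}$, and let $x_\alpha=\inf\{x>0:\Pi_d(x,b)\leq\alpha\}$ be the smallest valid critical value. As $d\to\infty$,
\[
x_\alpha^2=2\ln\ln d+\ln\ln\ln d+O(1),\qquad\text{respectively}\qquad x_\alpha^2=2\ln d+\ln\ln d+O(1).
\]
\end{theorem}

Beyond the level $D$, the chain cannot bias the self-normalized sum at all. Let $\Phi$ be the standard normal distribution function.

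\begin{theorem}\label{T4}
Let $d_k\geq1$ and $b_k\geq1$, and let $D_k$ correspond to $d_k$.

(i) If $b_k/D_k\to\infty$, then $\Pi_{d_k}(x,b_k)\to1-\Phi(x)$ for every real $x$. Moreover, for every sequence of martingales with $|\xi_i|\leq1$, the $k$th of which is driven by $d_k$ states and has horizon $n_k$,
\[
\frac{\sqrt{V_{n_k}}}{D_k}\to\infty\ \text{ in probability}\quad\Longrightarrow\quad\frac{S_{n_k}}{\sqrt{V_{n_k}}}\to\mathcal N(0,1)\ \text{ in law}.
\]

(ii) If $b_k/d_k\to0$, then $\Ph_{d_k}(x,b_k)\to1$ for every real $x$. If $b_k/2^{d_k}\to0$, then $\Pin_{d_k}(x,b_k)\to1$ for every real $x$.
\end{theorem}

In (i) the transition kernels may vary arbitrarily with $k$, and $\ln V_{n_k}$ need not concentrate. For homogeneous chains the threshold $b\asymp d$ is exact. For inhomogeneous chains it is exponential in $d$; we do not determine the base, which lies between $2$ and $256$.

Call a state $z$ \emph{active} if the first marginal of $Q(z,\cdot)$ is not the point mass at $0$. In the homogeneous case, the proofs of the bound (\ref{up}) and of the central limit theorem count only active states. Both therefore hold on any countable state space with at most $d$ active states.

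Finally, in the inhomogeneous case the two-sided bound on $\xi_i$ cannot be relaxed to the one-sided hypothesis of \cite{FW18}.

\begin{theorem}\label{T5}
For all $x,b,\varepsilon>0$ there is a square integrable martingale with $\xi_i\geq-1$, driven by an inhomogeneous chain with four states, such that
\[
\PP\big(S_n\geq x\sqrt{[S]_n},\ \sqrt{[S]_n}\geq b\big)\geq1-\varepsilon.
\]
\end{theorem}

\section{Applications}

\subsection{Student's t-statistics}

Let $T_n$ be Student's statistic of $\xi_1,\ldots,\xi_n$, where $n\geq2$. On $\{[S]_n>0\}$, Efron's identity \cite{E69} gives, for $x>0$,
\[
\{T_n\geq x\}=\{S_n\geq x_n\sqrt{[S]_n}\},\qquad x_n=x\Big(\frac n{n+x^2-1}\Big)^{1/2}.
\]
Since $x_n\leq x$ for $x\geq1$, Theorems \ref{T1} and \ref{T2} yield a version of \cite[Theorem 3.2]{FW18} without $M$, together with a lower bound.

\begin{theorem}
If $|\xi_i|\leq1$ and $S$ is driven by $d$ states, then for all $x,b>0$,
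\[
\PP\big(T_n\geq x,\ \sqrt{[S]_n}\geq b\big)\leq B_1(x_n,b,D).
\]
Under the conditions of Theorem \ref{T1}, the supremum of the left side over all $n$ and all such martingales is at least the right side of (\ref{low}).
\end{theorem}

\subsection{Transition probabilities}

Let $(Z_i)$ be any homogeneous chain on a countable set, and let $p\in(0,1)$ be the probability of a transition from $z$ to $z'$. Let $N_n$ be the number of visits to $z$ before time $n$, and $\hat p_n$ the proportion of them followed by $z'$. The differences
\[
\xi_i=\one_{\{Z_{i-1}=z\}}\big(\one_{\{Z_i=z'\}}-p\big)
\]
have one active state, with $S_n=N_n(\hat p_n-p)$ and $\langle S\rangle_n=p(1-p)N_n$. This gives the following.

\begin{theorem}
For all $n\geq1$ and $x,b>0$,
\[
\PP\Big(|\hat p_n-p|\sqrt{N_n}\geq x\sqrt{p(1-p)},\ \ p(1-p)N_n\geq b^2\Big)\leq2B_{1/3}(x,b,1).
\]
\end{theorem}

No recurrence is assumed, and neither $n$ nor the size of the state space enters the bound.

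\subsection{Autoregressive processes}

Consider $X_k=\theta q(X_{k-1})+\varepsilon_k$, where $X_0$ is fixed and the measurable quantizer $q:\mathbb R\to[-1,1]$ takes $d$ values. The noises are i.i.d.\ and centered, with $|\varepsilon_k|\leq1$ and variance $\sigma^2>0$. Put $A_n=\sum_{k=1}^nq(X_{k-1})^2$, and let $\hat\theta_n=A_n^{-1}\sum_{k=1}^nq(X_{k-1})X_k$ be the least-squares estimator. The differences $\xi_k=q(X_{k-1})\varepsilon_k$ are driven by the homogeneous chain $Z_k=q(X_k)$, with $S_n=A_n(\hat\theta_n-\theta)$ and $\langle S\rangle_n=\sigma^2A_n$. Theorem \ref{T2} gives an analogue of \cite[Theorem 3.4]{FW18}.

\begin{theorem}
For all real $\theta$, all $n\geq1$ and all $x,b>0$,
\[
\PP\Big(|\hat\theta_n-\theta|\sqrt{A_n}\geq\sigma x,\ \ \sigma\sqrt{A_n}\geq b\Big)\leq2B_{1/3}(x,b,d).
\]
\end{theorem}

\section{Proofs of Theorems}

\subsection{Preliminary lemmas}

Given integer sites $c_1,\ldots,c_\ell$ and independent fair signs $\eta_i$, define the \emph{scheduled walk}
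\[
X_i=X_{i-1}+\eta_i\one_{\{X_{i-1}=c_i\}}.
\]
It is a simple random walk with pauses. The first lemma follows it across an interval using a logarithmic number of positions at a time. The recursion recalls bold play \cite{DS65}, and the use of time in place of a stack is in the spirit of \cite{BGZ21}.

\begin{lemma}\label{sweep}
Let $m\geq0$ and $\alpha<X_0<\beta$ be integers with $\beta-\alpha\leq2^m+1$, and let $\delta>0$. There are sites $c_1,\ldots,c_\ell\in(\alpha,\beta)$ and deterministic sets $\Gamma_1,\ldots,\Gamma_\ell\subset(\alpha,\beta)$, each with at most $m$ elements and with $\Gamma_\ell=\emptyset$, such that
\[
\PP\big(X_i\in\Gamma_i\cup\{\alpha,\beta\}\text{ for all }1\leq i\leq\ell\big)\geq1-\delta.
\]
\end{lemma}

\noindent Proof. Call such data a \emph{sweep} of $(\alpha,\beta)$ from $X_0$ with error $\delta$. If $\beta-\alpha=2$, one step at $c_1=X_0$ suffices. This covers $m=0$, and we proceed by induction on $m$.

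Let $\beta-\alpha\geq3$ and $\gamma=\alpha+\lfloor(\beta-\alpha)/2\rfloor$. The intervals $J_-=(\alpha,\gamma+1)$ and $J_+=(\gamma,\beta)$ have lengths between $2$ and $2^{m-1}+1$, so they can be swept with sets of at most $m-1$ elements. One of them contains $X_0$, say $J_-$.

Sweep $J_-$ from $X_0$, which brings the walk to $\alpha$ or $\gamma+1$. Then sweep $J_+$ from $\gamma+1$, which brings it to $\gamma$ or $\beta$, unless it was at $\alpha$. Then sweep $J_-$ from $\gamma$, and continue to alternate. A walk at $\alpha$ or $\beta$ never moves again. During a sweep of $J_-$ add the point $\gamma+1$ to the sets, and during a sweep of $J_+$ add $\gamma$. The new sets have at most $m$ elements.

Perform $q$ sweeps, each with error $\delta/(2q)$. If none fails and the walk ends inside $(\alpha,\beta)$, it has made at least $q$ moves without leaving this interval. For large $q$ this has probability at most $\delta/2$. We may therefore replace the last set by $\emptyset$. \hfill\qed

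\medskip
The second lemma is a converse: a bounded martingale with few values cannot accumulate its variance in very small steps. We write $\Delta h_i=h_i-h_{i-1}$.

\begin{lemma}\label{var}
Let $(h_i)_{0\leq i\leq n}$ be a martingale with values in $[0,1]$, and let $d\geq1$. If each $h_i$ takes at most $d$ values in $(0,1)$, then
\[
\sum_{i=1}^n\EE|\Delta h_i|^{3/2}\leq16^d.
\]
\end{lemma}

\noindent Proof. \emph{Step 1: a family of convex functions.} Let $\Lambda\subset[0,1]$ be finite and contain $0$ and $1$. Call the components of $[0,1]\setminus\Lambda$ its \emph{gaps}. Set $g_\Lambda=0$ on $\Lambda$, and
\[
g_\Lambda(y)=\frac{(y-\alpha)(\beta-y)}{\beta-\alpha}=\Big(\frac1{y-\alpha}+\frac1{\beta-y}\Big)^{-1}\quad\text{on a gap }(\alpha,\beta).
\]
Then $g_\Lambda(y)\leq\mathrm{dist}(y,\Lambda)$, and $g_\Lambda(y)$ decreases when the gap containing $y$ shrinks. The function $g_\Lambda^{3/2}$ has an absolutely continuous derivative on $[0,1]$. On a gap of length $\ell$ we have $(g_\Lambda')^2=1-4g_\Lambda/\ell$, $g_\Lambda''=-2/\ell$ and $g_\Lambda\leq\ell/4$. Hence
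\begin{equation}\label{second}
\big(g_\Lambda^{3/2}\big)''=\tfrac34g_\Lambda^{-1/2}-6g_\Lambda^{1/2}/\ell\geq\tfrac34g_\Lambda^{-1/2}-3\ell^{-1/2}.
\end{equation}

Let $m=2d-1$. For $p\in[0,1]^m$ put $\Lambda_k=\{0,1,p_1,\ldots,p_k\}$ and
\[
f_p(y)=\tfrac32\,4^my^2+\sum_{k=0}^m4^{m-k}g_{\Lambda_k}(y)^{3/2}.
\]
As $g_\Lambda\leq1/4$, we have $0\leq f_p\leq2\cdot4^m$. For $k\geq1$, every gap of $\Lambda_k$ has an endpoint in $\Lambda_{k-1}$, so on this gap $g_{\Lambda_{k-1}}$ is at most its length. Thus, almost everywhere, (\ref{second}) gives
\[
\big(g_{\Lambda_k}^{3/2}\big)''\geq\tfrac34g_{\Lambda_k}^{-1/2}-3g_{\Lambda_{k-1}}^{-1/2}\quad(k\geq1),\qquad\big(g_{\Lambda_0}^{3/2}\big)''\geq\tfrac34g_{\Lambda_0}^{-1/2}-3.
\]
The weighted sum telescopes, leaving $f_p''(y)\geq\frac34\,\mathrm{dist}(y,\Lambda_m)^{-1/2}$. By Taylor's formula, for $y\in[0,1]$ and $y'\in\Lambda_m$,
\begin{equation}\label{breg}
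f_p(y')-f_p(y)-f_p'(y)(y'-y)\geq\tfrac34\int_0^{|y'-y|}t^{1/2}dt=\tfrac12|y'-y|^{3/2}.
\end{equation}

\emph{Step 2: moving the points.} Let $A\subset(0,1)$ have at most $d$ elements, and let $p\in[0,1]^m$. We claim that there is $\tilde p$, with associated sets $\tilde\Lambda_k$, such that $A\subset\tilde\Lambda_m$ and $f_{\tilde p}\leq f_p$ on $A\cup\{0,1\}$.

Choose $\tilde p_1,\ldots,\tilde p_m$ in turn. If $A\subset\tilde\Lambda_{k-1}$, take $\tilde p_k=0$. Otherwise let $A_k$ be the set of points of $A$ in the gap of $\tilde\Lambda_{k-1}$ containing $p_k$, with $A_k=\emptyset$ if $p_k\in\tilde\Lambda_{k-1}$.
\begin{itemize}
\item If $A_k=\emptyset$, let $\tilde p_k$ be any point of $A\setminus\tilde\Lambda_{k-1}$.
\item If $A_k\neq\emptyset$, let $\tilde p_k$ be the point of $[\min A_k,\max A_k]$ nearest to $p_k$.
\end{itemize}
In the second case $\tilde p_k$ lies, in the weak sense, between $p_k$ and each point of $A_k$. So in all cases $p_k$ lies in no gap of $\tilde\Lambda_k$ that meets $A$. The same is true of $p_1,\ldots,p_{k-1}$, since gaps only shrink. Every gap of $\tilde\Lambda_k$ meeting $A$ is therefore contained in a gap of $\Lambda_k$. This gives $g_{\tilde\Lambda_k}\leq g_{\Lambda_k}$ on $A$ for each $k$, and hence $f_{\tilde p}\leq f_p$ on $A\cup\{0,1\}$.

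As long as $A\not\subset\tilde\Lambda_{k-1}$, the point $\tilde p_k$ either is a new point of $A$ or separates two consecutive points of $A$ that shared a gap. The latter happens at most $d-1$ times. Thus $2d-1$ choices exhaust $A$, which proves the claim.

\emph{Step 3: the potential.} Put $\Psi_i=\inf_p\EE f_p(h_i)\in[0,2\cdot4^m]$. By Step 2, the infimum may be restricted to those $p$ for which $h_i\in\Lambda_m$ almost surely. For such $p$, (\ref{breg}) and the martingale property give
\[
\EE f_p(h_i)\geq\EE f_p(h_{i-1})+\tfrac12\EE|\Delta h_i|^{3/2}\geq\Psi_{i-1}+\tfrac12\EE|\Delta h_i|^{3/2}.
\]
Hence $\EE|\Delta h_i|^{3/2}\leq2(\Psi_i-\Psi_{i-1})$, and the sum is at most $4^{m+1}=16^d$. \hfill\qed

\medskip
Now let $S$ be driven by $d$ states, with $|\xi_i|\leq1$. For $|\lambda|<1/\kappa$, let $\PP_\lambda$ have density
\[
L(\lambda)=\prod_{i=1}^n(1+\lambda\xi_i)\quad\text{if }V=[S],\qquad L(\lambda)=\prod_{i=1}^n\frac{e^{\lambda\xi_i}}{\EE[e^{\lambda\xi_i}|\mathcal F_{i-1}]}\quad\text{if }V=\langle S\rangle
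\]
with respect to $\PP$. For $0\leq\lambda<1/\kappa$, the standard inequalities
\begin{gather*}
\ln(1+\lambda\xi_i)\geq\lambda\xi_i+\big(\lambda+\ln(1-\lambda)\big)\xi_i^2\qquad(\lambda<1),\\
\ln\EE[e^{\lambda\xi_i}|\mathcal F_{i-1}]\leq(e^\lambda-1-\lambda)\,\EE[\xi_i^2|\mathcal F_{i-1}]
\end{gather*}
(see \cite{FGL15}, \cite[Lemma 4.1]{FW18} and \cite{Fr75}) yield
\begin{equation}\label{Llow}
\ln L(\lambda)\geq\lambda S_n-\frac{\lambda^2}{2(1-\kappa\lambda)}V_n.
\end{equation}
For $|\lambda|\leq1/4$, Taylor's formula gives
\begin{equation}\label{Ltay}
\big|\ln L(\lambda)-\lambda S_n+\tfrac12\lambda^2V_n\big|\leq C|\lambda|^3V_n.
\end{equation}

The last lemma says that a small tilt hardly changes the law of $V_n$. Put $F(\lambda,s)=\EE_\lambda e^{-sV_n}$. The homogeneous part of the proof is an upcrossing argument, akin to the weight bound for regular branching programs in \cite{BRRY14}.

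\begin{lemma}\label{tilt}
For $|\lambda|\leq1/4$ and $0<s\leq1$,
\[
|F(\lambda,s)-F(0,s)|\leq2\Big(D|\lambda|\max\{1,\lambda^2/s\}\Big)^{1/3}.
\]
\end{lemma}

\noindent Proof. The $i$th factor of $L(\lambda)$ and the increment $\Delta V_i\in[0,1]$ are functions of $(Z_{i-1},\xi_i)$. In the homogeneous case these functions do not depend on $i$. So under $\PP_\lambda$ the pair $(\xi_i,Z_i)$ again has a conditional law depending only on $Z_{i-1}$, and homogeneity is preserved. The process $V$ keeps its definition under $\PP$.

Let $\zeta_i$ be the logarithmic derivative in $\lambda$ of the $i$th factor. It equals $\xi_i/(1+\lambda\xi_i)$ or $\xi_i-\EE_\lambda[\xi_i|\mathcal F_{i-1}]$, and vanishes when $Z_{i-1}$ is not active. In both cases
\begin{equation}\label{score}
|\zeta_i|\leq2,\qquad\EE_\lambda[\zeta_i|\mathcal F_{i-1}]=0,\qquad\EE_\lambda[\zeta_i^2|\mathcal F_{i-1}]\leq2\,\EE_\lambda[\Delta V_i|\mathcal F_{i-1}].
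\end{equation}
The last bound uses $(4/3)^2\leq2$ in the first case and $e^{1/4}\leq2$ in the second.

Adjoin independent uniform variables $U_i$ on $[0,1]$, and let $\mathcal G_i$ be generated by $\mathcal F_i$ and $U_1,\ldots,U_i$. Let $I_i$ be the indicator that $U_j\leq e^{-s\Delta V_j}$ for all $j\leq i$. Define
\[
h_i=\EE_\lambda[I_n|\mathcal G_i]=I_i\,\varphi_i(Z_i),
\]
where $\varphi_i(z)$ is the expectation of $e^{-s(V_n-V_i)}$ for the tilted chain started from $z$ at time $i$. Differentiating the finite product $L(\lambda)$ and using (\ref{score}), we get
\begin{equation}\label{der}
\partial_\lambda F(\lambda,s)=\sum_{i=1}^n\EE_\lambda[\zeta_iI_n]=\sum_{i=1}^n\EE_\lambda[I_{i-1}\zeta_i\,\Delta h_i].
\end{equation}

\emph{Homogeneous case.} Fix $z$. The number $\varphi_i(z)$ is nondecreasing in $i$, because fewer steps remain. So $G_i=(\varphi_i(z)-h_i)_+\in[0,1]$ satisfies
\[
\EE_\lambda[G_i|\mathcal G_{i-1}]\geq\EE_\lambda\big[(\varphi_{i-1}(z)-h_i)_+\big|\mathcal G_{i-1}\big]\geq G_{i-1}.
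\]
On $\{I_{i-1}=1,\ Z_{i-1}=z\}$ we have $h_{i-1}=\varphi_{i-1}(z)$. There $G_{i-1}=0$, and the middle term equals $\frac12\EE_\lambda[\,|\Delta h_i|\,|\mathcal G_{i-1}]$. Summing over $i$ gives
\[
\sum_{i=1}^n\EE_\lambda\big[I_{i-1}\one_{\{Z_{i-1}=z\}}|\Delta h_i|\big]\leq2.
\]
Summing over the active states, (\ref{der}) yields $|\partial_\lambda F|\leq4d$. Therefore
\[
|F(\lambda,s)-F(0,s)|\leq\min\{1,4d|\lambda|\}\leq2(d|\lambda|)^{1/3}.
\]

\emph{Inhomogeneous case.} Since $1-e^{-s\Delta V_i}\geq s\Delta V_i/2$, (\ref{score}) gives
\[
\sum_{i=1}^n\EE_\lambda\big[I_{i-1}|\zeta_i|^3\big]\leq4\sum_{i=1}^n\EE_\lambda[I_{i-1}\Delta V_i]\leq\frac8s\sum_{i=1}^n\EE_\lambda[I_{i-1}-I_i]\leq\frac8s.
\]
Each $h_i$ takes at most $d$ nonzero values. By H\"older's inequality and Lemma \ref{var},
\[
|\partial_\lambda F|\leq16^{2d/3}(8/s)^{1/3}=2(D/s)^{1/3}.
\]
Integration in $\lambda$ finishes the proof. \hfill\qed

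\subsection{Proof of Theorem \ref{T1}}

We define a stopping rule that uses only coarse observations of a simple random walk, estimate its success, and then implement it by a chain. Put
\[
N=\lceil u^4\rceil,\qquad a=\lceil2b/\varepsilon\rceil,\qquad x_1=x+1/x,\qquad x_2=x+2/x.
\]
Note that $u\geq18x\geq6x_2$, $N\leq2u^4$ and $a\leq bu/6$. Let $K$ be an integer with $2^K>u$, to be chosen in Step 4, and set $H_K=\ln(2^K/u)$.

\emph{Step 1: the rule.} For $0\leq k<K$ and $kN<j\leq(k+1)N$, put $a_j=2^ka$. Let $J=KN$. Run a simple random walk until it has moved by $\pm a_1$, then until it has moved by a further $\pm a_2$, and so on. Let $a_j\eta_j$ be the $j$th displacement and $t_j$ its duration. By symmetry and the strong Markov property, all the $\eta_j$ and $t_j$ are independent and the $\eta_j$ are fair signs. Also $\EE t_j=a_j^2$ and $\mathrm{Var}\,t_j=\frac23a_j^2(a_j^2-1)$. Define
\[
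Y_j=\sum_{l\leq j}a_l\eta_l,\qquad v_j=\frac{Na^2}3+\sum_{l\leq j}a_l^2.
\]
Since $v_{kN}=4^kv_0$, we have
\begin{equation}\label{small}
a_j^2\leq\frac{3v_{j-1}}N,\qquad\sum_{l\leq j}a_l^4\leq\frac{3v_j^2}N,\qquad2a_j\leq\frac{\sqrt{v_j}}x.
\end{equation}

The rule remembers only the register $r_j=\lfloor Y_j/a_j\rfloor$. As $|Y_j|<2Na_j$, the register takes its values in a fixed set of $4N$ integers. With $r_0=0$ and $a_0=a$, it is updated by
\[
r_j=\lfloor r_{j-1}a_{j-1}/a_j\rfloor+\eta_j.
\]
Let $\tau$ be the first $j\in[1,J]$ with $a_jr_j\geq x_1\sqrt{v_j}$, and let $A$ be the event that there is one. We have $0\leq Y_j-a_jr_j<a_j$ and $|Y_j-Y_{j-1}|=a_j$. So (\ref{small}) implies
\begin{equation}\label{over}
\{Y_j\geq x_2\sqrt{v_j}\}\subset A\quad(1\leq j\leq J),\qquad x_1\sqrt{v_\tau}\leq Y_\tau\leq x_2\sqrt{v_\tau}\quad\text{on }A.
\end{equation}

\emph{Step 2: the probability of $A$.} We use mixtures of likelihood ratios, as in Robbins and Siegmund \cite{RS70}. Let
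\[
R_j(\theta)=\prod_{l\leq j}\frac{e^{\theta a_l\eta_l}}{\cosh(\theta a_l)},\qquad\theta\in\Theta=\big[u/\sqrt{v_J},\ 1/\sqrt{v_0}\big],
\]
and let $\mathbb Q_\theta$ have density $R_J(\theta)$. Note that $\int_\Theta d\theta/\theta=H_K$.

Given $\theta\in\Theta$, let $j\geq1$ be the first index with $\theta\sqrt{v_j}\geq u$. Then $v_0\leq v_j/9$, and $\theta a_l\leq1$ for $l\leq j$ by (\ref{small}). Under $\mathbb Q_\theta$ the variance of $Y_j$ is at most $v_j$, and its mean is
\[
\sum_{l\leq j}a_l\tanh(\theta a_l)\geq\tfrac34\theta(v_j-v_0)\geq\tfrac23u\sqrt{v_j}\geq\big(x_2+\tfrac u2\big)\sqrt{v_j}.
\]
By Chebyshev's inequality and (\ref{over}), $\mathbb Q_\theta(A)\geq1-4/u^2\geq1-\varepsilon/4$.

Next we bound $R_\tau(\theta)$ on $A$. Write $\rho=\theta\sqrt{v_\tau}$. For $\rho\leq1/x_2$ we have $R_\tau\leq e^{x_2\rho}\leq1+2x_2\rho$. For $\rho\leq4x_2$ and $\theta\leq1/\sqrt{v_0}$, the inequality $\ln\cosh t\geq t^2/2-t^4/12$, together with (\ref{small}) and (\ref{over}), gives
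\[
\ln R_\tau\leq x_2\rho-\frac{\rho^2}2+\frac12+\frac{\rho^4}{4N}\leq x_2\rho-\frac{\rho^2}2+1.
\]
The right side is negative at $\rho=4x_2$. Since $\ln R_\tau$ is concave in $\theta$ and vanishes at $0$, it follows that $R_\tau\leq1$ for all $\theta\in\Theta$ with $\rho\geq4x_2$. Altogether,
\[
\int_\Theta R_\tau(\theta)\frac{d\theta}\theta\leq H_K+2+e^{1+x_2^2/2}\int_{1/x_2}^{4x_2}e^{-(\rho-x_2)^2/2}\frac{d\rho}\rho\leq H_K+\frac{Ce^{x^2/2}}x.
\]
For the last bound, split the integral at $x_2/2$ and use $x_2^2\leq x^2+8$. Now integrate $\mathbb Q_\theta(A)=\EE[R_\tau(\theta)\one_A]$ against $d\theta/\theta$ to obtain
\begin{equation}\label{PA}
\PP(A)\geq\Big(1-\frac\varepsilon4\Big)\frac{H_K}{H_K+Ce^{x^2/2}/x}.
\end{equation}

\emph{Step 3: the true normalizer.} On $A$, the walk has made $W=t_1+\cdots+t_\tau$ steps when it stops. Conditionally on the signs, $W$ has mean at most $v_\tau$ and variance at most $3v_\tau^2/N$. As $(x_1/x)^2\geq1+2/x^2$, the conditional probability that $W>(x_1/x)^2v_\tau$ is at most $3x^4/(4N)\leq\varepsilon/4$. By Kolmogorov's maximal inequality, the conditional probability that $t_1<b^2$ is at most $b^2/a^2\leq\varepsilon/4$. With (\ref{over}) and (\ref{PA}), this gives
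\begin{equation}\label{ideal}
\PP\big(A,\ Y_\tau\geq x\sqrt W,\ W\geq b^2\big)\geq\Big(1-\frac{3\varepsilon}4\Big)\frac{H_K}{H_K+Ce^{x^2/2}/x}.
\end{equation}

\emph{Step 4: the chains.} In both constructions, each state at each time produces either a fair sign or $0$. The nonzero $\xi_i$ are the successive steps of the walk. There is one absorbing state, which produces $0$ and is entered when the rule stops or the $J$th displacement is complete.

In the homogeneous case, the other states are the triples $(j,r_{j-1},y)$, where $|y|<a_j$ is the part of the $j$th displacement made so far. The total number of states is at most
\[
1+4N\sum_{j\leq J}(2a_j-1)\leq8N^2a\,2^K.
\]
Take the largest integer $K$ for which the right side is at most $d$. Then $2^K/u>d/(16N^2au)\geq d/(bu^{11})$, so $H_K\geq H>0$. Absorption occurs almost surely. Hence, as $n\to\infty$, the probability that $A$ occurs but $(S_n,V_n)\neq(Y_\tau,W)$ tends to $0$.

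In the inhomogeneous case, put $m=K+\lceil\log_2a\rceil$, so that $2a_j\leq2^m$ for all $j$. Besides the absorbing state, use two banks of $4N$ states each and $m$ working states. Time is divided into $J$ rounds. At the beginning of round $j$, a chain that has not been absorbed is in one bank, at the state recording $r_{j-1}$.

Round $j$ consists of $4N$ consecutive periods, one for each register value $r$. In the period of $r$, a chain in state $r$ of this bank executes the sweep of $(-a_j,a_j)$ from $0$ given by Lemma \ref{sweep}. Chains in other bank states wait. At time $i$ of the sweep, the working state records the rank of the position in $\Gamma_i$. The values $j$, $r$, $c_i$ and $\Gamma_i$ are determined by the time, so the kernel may depend on them.

On reaching $\pm a_j$, the chain computes $r_j$. It is absorbed if the rule stops or $j=J$, and otherwise it enters state $r_j$ of the other bank. If the position falls outside $\Gamma_i\cup\{\pm a_j\}$, the chain is absorbed and we declare a failure. The working states are empty at the end of each period, because $\Gamma_\ell=\emptyset$, so they can be reused. The banks exchange roles after each round.

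A chain executes at most $J$ sweeps. Thus failure has probability at most $J\delta$, which can be made arbitrarily small. On $A$, and without failure, $(S_n,V_n)=(Y_\tau,W)$. The number of states is $8N+m+1$, so we may take $K=d-8N-1-\lceil\log_2a\rceil$. Then
\[
H_K\geq\ln\frac{2^d}b-(16u^4+2)\ln2-\ln\frac{u^2}6\geq\ln\frac{2^d}b-u^5=H>0.
\]

In both cases $2^K>u$, as was required, and the right side of (\ref{ideal}) increases with $H_K$. This proves (\ref{low}). \hfill\qed

\subsection{Proof of Theorem \ref{T2}}

We may assume $x\geq1$, since otherwise the bound exceeds $1$. Put
\[
w(t)=e^{-t}-e^{-2t}.
\]
Then $0\leq w\leq1/4$ on $[0,\infty)$, $w\geq1/6$ on $[1/4,1]$, and $\int_0^\infty w(t^2)\,dt/t=\frac12\ln2$. With $\lambda(\theta)=\theta/(1+\kappa\theta)$, consider
\[
\Xi=\int_0^{x/b}L(\lambda(\theta))\,w\Big(\frac{\theta^2V_n}{x^2}\Big)\frac{d\theta}\theta.
\]
This is the method of mixtures \cite{RS70,DKL04} with a mixing measure of infinite mass. The factor $w$ selects the values of $\theta$ that match $V_n$, and Lemma \ref{tilt} shows that the mean of $\Xi$ is nevertheless bounded.

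Indeed, let $\theta_0=1/(4x^2D)$. For $\theta\leq\theta_0$, apply Lemma \ref{tilt} with $s=\theta^2/x^2$ and with $s=2\theta^2/x^2$. Since $\lambda(\theta)\leq\theta$, we get
\[
\EE_{\lambda(\theta)}w(\theta^2V_n/x^2)\leq\EE\,w(\theta^2V_n/x^2)+4(x^2D\theta)^{1/3}.
\]
For $\theta>\theta_0$, bound the left side by $1/4$. By Fubini's theorem,
\begin{equation}\label{mean}
\EE\,\Xi\leq\frac{\ln2}2+\frac{12}{4^{1/3}}+\frac14\ln_+\frac{4x^3D}b\leq\frac{50}6+\frac14\ln_+\frac{x^3D}b.
\end{equation}

Now suppose that $S_n\geq x\sqrt{V_n}$ and $\sqrt{V_n}\geq b$. Consider the values $\theta=\rho/\sqrt{V_n}$ with $x^2/(1+x)\leq\rho\leq x$. They lie in $(0,x/b]$ and have $d\theta/\theta$-measure $\ln(1+1/x)\geq1/(1+x)$. For them, $w(\theta^2V_n/x^2)\geq1/6$ and $0\leq x-\rho\leq1$. By (\ref{Llow}),
\[
\ln L(\lambda(\theta))\geq\frac{\theta S_n-\theta^2V_n/2}{1+\kappa\theta}\geq\frac{x^2-(x-\rho)^2}{2(1+\kappa\theta)}\geq\frac{x^2}{2(1+\kappa x/b)}-\frac12.
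\]
On this event, therefore,
\[
\Xi\geq\frac1{6\sqrt e\,(1+x)}\exp\bigg\{\frac{x^2}{2(1+\kappa x/b)}\bigg\}.
\]
Markov's inequality and (\ref{mean}) give (\ref{up}). \hfill\qed

\subsection{Proof of Theorem \ref{T3}}

If $b\geq x^3$, then $x^2/(1+\kappa x/b)\geq x^2-1$ and $x^3D/b\leq D$. So Theorem \ref{T2} gives $\Pi_d(x,b)\leq Cxe^{-x^2/2}\ln D$ for $d\geq2$.

For the lower bound, take $\varepsilon=1/2$ in Theorem \ref{T1}. The assumptions on $d$ and $b$ give $H\geq\frac14\ln d$ in the homogeneous case and $H\geq d/4$ in the inhomogeneous case. In both cases $H\geq c\ln D$, and the first assertion follows.

For the second, fix a real $t$ and let $x^2=2\ln\ln D+\ln\ln\ln D+t$. As $d\to\infty$, we have $xe^{-x^2/2}\ln D\to\sqrt2\,e^{-t/2}$. For large $d$ we also have $x^3\leq b$, and $H\geq c\ln D$ with $\varepsilon=(1-\alpha)/2$. Hence, for all large $d$, $\Pi_d(x,b)<\alpha$ if $t$ is large enough, and $\Pi_d(x,b)>\alpha$ if $-t$ is large enough. As $\Pi_d$ is nonincreasing in $x$, the expansions of $x_\alpha^2$ follow. \hfill\qed

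\subsection{Proof of Theorem \ref{T4}}

Part (ii) follows from Theorem \ref{T1}, since $H\to\infty$ for fixed $x\geq1$ and $\varepsilon$. Smaller $x$ are covered by monotonicity.

For (i), take any sequence of martingales as in the statement, and write $S,V$ for their terminal values. Assume $b_k/D_k\to\infty$ and put $r_k=(b_kD_k)^{-1/2}$. Then $r_kD_k\to0$ and $r_kb_k\to\infty$. On $\Omega\times(0,r_k)$ define
\[
d\mathbb M_k=w(r^2V)\,d\PP\,\frac{dr}r,\qquad X=rS,\qquad Y=r^2V,
\]
and write $\mathbb M_k[\cdot]$ for the integral. The image of $\mathbb M_k$ under $Y$ has a density bounded by the integrable function $w(y)/(2y)$. So every subsequence has a further subsequence along which these images converge weakly to a finite measure $\pi$ with $\pi(\{0\})=0$. We work along it.

Fix $\lambda\in\mathbb R$ and $t\geq0$. For large $k$, Lemma \ref{tilt} gives
\begin{align*}
\mathbb M_k\big[L(\lambda r)e^{-tY}\big]&=\int_0^{r_k}\Big(F\big(\lambda r,(t+1)r^2\big)-F\big(\lambda r,(t+2)r^2\big)\Big)\frac{dr}r\\
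&=\mathbb M_k[e^{-tY}]+O\big((r_kD_k)^{1/3}\big).
\end{align*}
By (\ref{Ltay}), for any $\delta>0$ and all large $k$,
\[
L(\lambda r)e^{-\delta Y}\leq e^{\lambda X-\lambda^2Y/2}\leq L(\lambda r)e^{\delta Y}.
\]
Letting $k\to\infty$ and then $\delta\to0$, we obtain, for every $t>0$,
\[
\mathbb M_k\big[e^{\lambda X-\lambda^2Y/2-tY}\big]\to\int e^{-ty}\pi(dy).
\]
Take $t=1-\mu-\lambda^2/2$ with $(\lambda,\mu)$ near the origin. This shows that the moment generating function of $(X,Y)$ under $e^{-Y}\mathbb M_k$ converges, near the origin, to that of $(\sqrt y\,g,y)$ under $e^{-y}\pi(dy)\,d\Phi(g)$. By the continuity theorem the image measures converge weakly; this is trivial if $\pi=0$. The boundary of $\{X\geq x\sqrt Y\}$ is null in the limit, so
\[
\mathbb M_k\Big[e^{-Y}\big(\one_{\{X\geq x\sqrt Y\}}-1+\Phi(x)\big)\Big]\to0.
\]
As the subsequence was arbitrary, this holds along the whole sequence. The indicator does not depend on $r$. Integrating $r$ out gives
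\begin{equation}\label{clt}
\EE\Big[\psi(r_k^2V)\big(\one_{\{S\geq x\sqrt V\}}-1+\Phi(x)\big)\Big]\to0,\qquad\psi(t)=\int_0^te^{-y}w(y)\frac{dy}{2y}.
\end{equation}

The function $\psi$ increases to a finite positive limit, and $r_kb_k\to\infty$. So (\ref{clt}) implies
\[
\limsup_{k\to\infty}\PP\big(S\geq x\sqrt V,\ \sqrt V\geq b_k\big)\leq1-\Phi(x).
\]
Applying this to nearly extremal martingales gives $\limsup_k\Pi_{d_k}(x,b_k)\leq1-\Phi(x)$. The simple random walk, which needs one state, shows that $\Pi_d(x,b)\geq1-\Phi(x)$ always.

Finally, if $\sqrt V/D_k\to\infty$ in probability, choose $b_k$ with $b_k/D_k\to\infty$ and $\PP(\sqrt V\geq b_k)\to1$. Then $\psi(r_k^2V)\to\psi(\infty)$ in probability, and (\ref{clt}) gives $\PP(S\geq x\sqrt V)\to1-\Phi(x)$ for every $x$. \hfill\qed

\subsection{Proof of Theorem \ref{T5}}

Let $m=\lceil36x^2\rceil$ and $\ell_k=4^k\lceil b\rceil$. Time is divided into stages $k=1,\ldots,K$, and stage $k$ consists of $m$ blocks of $\ell_k/2$ steps each. The four states are \emph{playing}, \emph{won}, \emph{lost} and \emph{stopped}, and the chain starts by playing.

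In stage $k$, a playing chain produces $\xi_i=\ell_k$ and passes to \emph{won} with probability $1/(\ell_k+1)$. Otherwise it produces $\xi_i=-1$ and keeps playing. The other states produce $0$. The last transition of each block includes a relabelling.
\begin{itemize}
\item If the stage continues, \emph{playing} becomes \emph{lost}, and \emph{won} becomes \emph{playing}.
\item If the stage ends, \emph{won} becomes \emph{stopped}, which is absorbing, and \emph{lost} becomes \emph{playing}.
\end{itemize}
Thus the chain stops at the first stage in which it wins all $m$ blocks.

A block that is played is won with probability $1-(1+1/\ell_k)^{-\ell_k/2}\geq1/3$. So the chain stops with probability at least $1-(1-3^{-m})^K$, which exceeds $1-\varepsilon$ for large $K$.

Suppose it stops at stage $k$. Each block of that stage adds at least $\ell_k/2$ to $S$. Each block of an earlier stage $j$ adds at least $-\ell_j/2$. Any block of any stage $j$ adds at most $2\ell_j^2$ to $[S]$. Therefore
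\[
S_n\geq\frac{m\ell_k}3,\qquad b^2\leq[S]_n\leq4m\ell_k^2,
\]
and $S_n/\sqrt{[S]_n}\geq\sqrt m/6\geq x$. \hfill\qed

\end{document}
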